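# Imitation from finite samples in stable games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Members of one or several infinite populations play a game in discrete time. They revise their strategies after seeing the strategies and noisy payoffs of finitely many members of each population. They have no memory, no clock and no knowledge of the payoff function. We construct an imitation rule under which play converges from every interior state to a Nash equilibrium, in every stable game with payoffs in $[0,1]$ and a given Lipschitz bound. This covers zero-sum games of any size. The sample size is linear in the number of strategies, and no inertia is needed. The rule is strictly improving, in the case of several populations for the sum of their average payoffs.

**Key words:** Imitation – Strictly improving – Stable games – Zero-sum games – Discrete time

**JEL-classification:** C72, C73

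## 1 Introduction

Can a population learn a mixed equilibrium if its members only look at a few others and copy one of them? Hofbauer and Schlag (2000) gave a partial answer for cyclic $2\times2$ games. With two observations and enough inertia, their rule keeps play near the equilibrium. But they also showed that in discrete time the equilibrium repels under every aggregate monotone dynamics, in line with Eshel and Akin (1983) and Crawford (1985).

The natural larger class is that of *stable games*, which contains all zero-sum games. Hofbauer and Sandholm (2009) proved convergence in stable games for the best response, Brown–von Neumann–Nash and Smith dynamics. These run in continuous time and apply maxima or positive parts to exact expected payoffs. Finite samples cannot reproduce such operations, since they produce dynamics that are polynomial in the frequencies. Familiar sampling rules therefore displace mixed equilibria (see Oyama et al., 2015, and Osawa, 2026, for such models). The replicator dynamics can be generated by sampling (Schlag, 1998). However, in zero-sum games with an interior equilibrium it is recurrent, and its discrete versions move away from the equilibrium (Mertikopoulos et al., 2018; Bailey and Piliouras, 2018).

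The known remedies give individuals further resources. These include past payoff vectors (Daskalakis and Panageas, 2019), auxiliary state variables (Abdelraouf et al., 2026), a stored mixed strategy with a schedule of step sizes (Zhang and Stella, 2026), and long testing periods (Germano and Lugosi, 2007).

We show that none of these is needed in stable games. Fix strategy sets with $m$ strategies in total, and a Lipschitz bound on expected payoffs. We construct one imitation rule, with a sample of size $O(m)$, under which every interior orbit converges to a Nash equilibrium in every stable game obeying the bound. Realized payoffs may be arbitrary random variables in $[0,1]$, and everybody may revise in every round. A unique completely mixed equilibrium is asymptotically stable. The same rule leads to the set of Nash equilibria in potential games obeying the bound. To our knowledge, no stationary memoryless rule with bounded samples was previously known to converge in all zero-sum games of a given size.

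With one population, the information structure is that of Schlag (1998, 1999), and the rule is strictly improving in his sense. With several populations, we let an individual sample from each of them, whereas Hofbauer and Schlag allow only the own population. Improvement then refers to the sum of the average payoffs. The theorem concerns what can be learned, and our rule is very slow.

The idea is as follows. Finite samples can generate a rational vector field if we are free to choose its speed. We use this freedom to approximate the projection dynamics (Nagurney and Zhang, 1997; Lahkar and Sandholm, 2008). We then add a pull toward the center of the simplex and a small bonus for rare strategies. Both disappear as payoffs equalize, so they do not displace the equilibrium. The speed vanishes faster still, which removes the instability due to discrete time. The pull is a Tikhonov regularization (compare Cominetti et al., 2008) whose strength is read off current payoffs. Our Lyapunov function is a storage function of the kind used by Hofbauer and Sandholm (2009), Fox and Shamma (2013) and Park et al. (2018). The last of these papers shows that the replicator dynamics has none.

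Section 2 describes sampling and Section 3 the games. Section 4 presents a benchmark in continuous time. Section 5 constructs the rule and analyzes its dynamics, ending with the main theorem. Section 6 concludes.

## 2 Playing and sampling

There are $K\ge1$ infinite populations. Population $k$ has a finite set $S^k$ of at least two strategies. These sets are disjoint and have $m$ elements in total. The state space is $X=\prod_k\Delta(S^k)\subset\mathbb R^m$. Its tangent space is
$$T=\Big\{z\in\mathbb R^m:\ \sum_{i\in S^k}z_i=0\text{ for all }k\Big\}.$$
We write $\Pi$ for the orthogonal projection onto $T$ and $|\cdot|$ for the Euclidean norm.

In each round, a user of strategy $i$ receives a random payoff in $[0,1]$ with mean $\pi_i$. In state $p$, put
$$u^k=\sum_{i\in S^k}p_i\pi_i,\qquad e_i=p_i(\pi_i-u^k)\quad(i\in S^k).$$
Thus $e\in T$ is the replicator vector. It vanishes exactly when, within each population, all strategies in use have the same expected payoff.

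Between rounds, each individual revises with probability $\gamma\in(0,1]$. A revising individual draws $n$ members of each population independently and sees their strategies and realized payoffs. A *rule with sample size $n$* assigns to each such sample a probability distribution on $S^k$, for each $k$. It is an *imitation rule* if it only chooses strategies that occur in the sample. Everybody follows the same rule, and the next state is the expected distribution of strategies.

We write $\Delta$ for the change of a quantity in one round. A rule is *strictly improving* if always $\pi\cdot\Delta p\ge0$, with strict inequality when $e\neq0$.

### 2.1 From polynomials to rules

Let $a_i=p_i\pi_i$. The pair $(p,a)$ ranges over $Y=\{(p,a):p\in X,\ 0\le a_i\le p_i\}$. The next lemma is the usual Bernstein polynomial device (compare Keane and O'Brien, 1994), adapted to imitation.

**Lemma 1** *Let $P:Y\to T$ be a polynomial of degree at most $n$ such that $P_i=0$ whenever $p_i=0$. For every sufficiently small $\eta>0$ there is an imitation rule with sample size $n$ that induces $\Delta p=\gamma\eta P(p,a)$.*

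*Proof.* The individual records an observed payoff $x$ as a success with probability $x$, and otherwise as a failure. An observation from population $k$ is then a success of $i\in S^k$ with probability $a_i$ and a failure of $i$ with probability $p_i-a_i$. Let $\omega$ be the table of counts in the sample and $\Pr(\omega)$ its probability.

Up to positive constants, the $\Pr(\omega)$ are the monomials in the variables $a_i$, $p_i-a_i$ that have degree $n$ in each population. The variables of each population sum to one. Multiplying monomials by powers of these sums, we can therefore write
$$P=\sum_\omega \hat P(\omega)\Pr(\omega).$$
By homogeneity, the $\Pr(\omega)$ are linearly independent on $Y$. Those in which $i$ does not occur are linearly independent on the face $p_i=0$. Hence $\hat P(\omega)\in T$, and $\hat P_i(\omega)=0$ unless $i$ occurs in $\omega$.

Let $n_i(\omega)$ be the number of sampled users of $i$. Choose $i$ with probability $n_i(\omega)/n+\eta\hat P_i(\omega)$. For small $\eta$ this is a probability distribution on the sampled strategies of each population. Its mean is $p+\eta P$. $\square$

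## 3 Stable games and potential games

A *game* is a map $F:X\to[0,1]^m$ giving the expected payoffs $\pi=F(p)$. We fix $L>0$ and consider only games with $|F(p)-F(p')|\le L|p-p'|$. Every affine game satisfies this with $L=m$. A state $p$ is a *Nash equilibrium* if $(x-p)\cdot F(p)\le0$ for all $x\in X$.

The game is *stable* if
$$(p-p')\cdot\big(F(p)-F(p')\big)\le0\qquad\text{for all }p,p'\in X.\tag{1}$$
Equality holds in constant-sum matrix games, whether they are symmetric and played in one population or played between two. It also holds in constant-sum polymatrix games. Rock–Paper–Scissors and Matching Pennies are examples. Any cyclic $2\times2$ game becomes stable when one player's payoffs are multiplied by a suitable positive constant.

The game is a *potential game* if $F=\nabla\varphi$ for a continuously differentiable function $\varphi$.

## 4 A continuous time benchmark

For $p\in X$ and $g\in T$ define
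$$V(p,g)=\tfrac12|g|^2(1-\varepsilon\,p\cdot g),\qquad G(p,g)=(1-\varepsilon\,p\cdot g)\,g-\tfrac\varepsilon2|g|^2\,\Pi p .$$
Then
$$dV=G\cdot dg-\tfrac\varepsilon2|g|^2\,g\cdot dp.\tag{2}$$
Whenever $\varepsilon|p||g|\le\frac14$, we have
$$\tfrac38|g|^2\le V\le\tfrac58|g|^2,\qquad |G|\le2|g|,\qquad g\cdot G\ge\tfrac12|g|^2.\tag{3}$$

Suppose for a moment that $F$ is smooth and stable. Take $g=\Pi F(p)$ and $\varepsilon$ small, and let $\dot p=G$. While the state remains interior, (1)–(3) give
$$\dot V=\dot p\cdot DF(p)\,\dot p-\tfrac\varepsilon2|g|^2\,g\cdot G\le-\tfrac\varepsilon4|g|^4 .$$
So a pull toward the center that is quadratic in the payoff differences damps the cycles of zero-sum games.

This dynamics is not yet of use. It can leave the simplex, it is not polynomial in $(p,a)$, and it runs in continuous time. We now remove these defects while retaining the last inequality up to a constant.

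## 5 The discrete time dynamics

We first define the rule. We then show that rare strategies cannot stay too rare, that $V$ is a Lyapunov function once this is so, and that orbits cannot stall outside equilibrium.

Fix
$$B=12m,\qquad \varepsilon=\frac1{4m(1+B)}.$$
The rule has one more parameter $\delta\in(0,1)$, which is taken sufficiently small in terms of $m$ and $L$. The letter $C$ denotes positive constants that depend only on $m$ and $L$, and in particular not on $\delta$. Note that $|e_i|\le p_i$, so that $|e|\le|p|\le\sqrt m$.

### 5.1 The rule

For $e\ne0$ put
$$\beta=\delta|e|^4,\qquad b_i=\frac{B\beta}{p_i+\beta},\qquad w_i=\frac{p_i}{p_i+\beta^3}.$$
The number $b_i\in(0,B]$ is the bonus of strategy $i$. The weight $w_i$ is close to one unless $i$ is extremely rare. Define a matrix $W$ by
$$(Wz)_i=w_i(z_i-\bar z^k),\qquad \bar z^k=\frac{\sum_{j\in S^k}w_jz_j}{\sum_{j\in S^k}w_j}\qquad(i\in S^k).$$
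It is symmetric, has range in $T$, and satisfies $W\Pi=W$. Moreover
$$z\cdot Wz=\sum_k\sum_{i\in S^k}w_i(z_i-\bar z^k)^2\ge|Wz|^2,$$
and so $|Wz|\le|z|$. Now set
$$y=W(\pi+b),\qquad h=(1-\varepsilon\,p\cdot y)\,y-\tfrac\varepsilon2|y|^2\,Wp,$$
$$q=\frac{(b\cdot h)^2}{|y|^2|e|^2},\qquad v=h+q\,e .\tag{4}$$
The vector $h$ is the benchmark field with bonuses and weights. The replicator term $qe$ makes up for any payoff lost by favoring rare strategies. Since $|y|\le\sqrt m(1+B)$, we have $\varepsilon|p||y|\le\frac14$.

**Lemma 2** *For all $p\in X$ and $\pi\in[0,1]^m$ with $e\neq0$, we have $|e|\le C|y|$. In particular (4) is well defined. Furthermore*
$$q\le\frac C{|e|^2},\qquad |v|\le\frac C{|e|},\qquad |v_i|\le\frac{Cp_i}{\beta^3},\qquad \pi\cdot v\ge\tfrac14|y|^2.$$

*Proof.* Let $\lambda^k$ be the $w$-weighted mean of $\pi+b$ on $S^k$. For $i\in S^k$,
$$p_i(\pi_i+b_i-\lambda^k)=(p_i+\beta^3)\,y_i,\qquad 0\le p_ib_i\le B\beta .$$
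Summing over $S^k$ gives $|u^k-\lambda^k|\le C(|y|+\beta)$. Hence $|e|\le C(|y|+\beta)\le C|y|+C\delta|e|$, which proves the first claim.

Next, $|h|\le2|y|\le C$, so $q\le C/|e|^2$ and $|v|\le C/|e|$. The bound on $v_i$ follows from $|h_i|\le Cw_i$ and $|e_i|\le p_i$.

Finally, by the symmetry of $W$,
$$(\pi+b)\cdot h=(1-\varepsilon\,p\cdot y)\,(\pi+b)\cdot y-\tfrac\varepsilon2|y|^2\,p\cdot y\ge\tfrac34|y|^2-\tfrac18|y|^2 .$$
Also $\pi\cdot e=\sum_k\sum_{i\in S^k}p_i(\pi_i-u^k)^2\ge|e|^2$. Therefore
$$\pi\cdot v\ge\tfrac12|y|^2-b\cdot h+\frac{(b\cdot h)^2}{|y|^2}\ge\tfrac14|y|^2.\qquad\square$$

**Proposition 1** *There is an imitation rule with sample size at most $n_0m$, where $n_0$ is an absolute constant, such that $\Delta p=0$ if $e=0$, and otherwise*
$$\Delta p=s\,v,\qquad 0<s\le\beta^4.\tag{5}$$
*Here $s$ is a continuous function of $(p,a)$. The rule is strictly improving.*

*Proof.* The vector $e$ is a polynomial of degree two in $(p,a)$, and $\beta$ is a polynomial of degree at most eight. Payoffs enter $y$ only through $\beta$ and the terms $w_i\pi_i=a_i/(p_i+\beta^3)$. Let
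$$Q_0=\prod_i(p_i+\beta)(p_i+\beta^3)^2\ \prod_k\sum_{j\in S^k}w_j .$$
Then $Q_0$, $Q_0b$, $Q_0y$ and $Q_0Wp$ are polynomials in $(p,a)$ of degree $O(m)$. So are $Q_0^3h$ and $Q_0^4\,b\cdot h$.

Put $Q=Q_0^8|y|^2|e|^2$. Then $Q$ and $Qv$ are polynomials of degree $O(m)$, and $Q>0$ where $e\ne0$. The polynomial $P=\beta^4Qv$ vanishes where $e=0$ and takes values in $T$. If $p_i=0$, then $w_i=e_i=0$, and so $P_i=0$.

Apply Lemma 1 with $\eta\le1/\max_YQ$. This gives (5) with $s=\gamma\eta\beta^4Q$. Strict improvement follows from Lemma 2. $\square$

From now on we use this rule and let $\pi=F(p)$. An interior state with $e=0$ is a Nash equilibrium and a rest point. We therefore consider an orbit $p^t$ that starts at an interior state with $e\neq0$.

### 5.2 Behavior near the boundary

The vector $e$ is a Lipschitz function of $p$. By Lemma 2 and (5),
$$|\Delta p_i|\le C\beta p_i,\qquad \frac{|\Delta e|}{|e|}\le\frac{C|\Delta p|}{|e|}\le\frac{Cs}{|e|^2}\le C\delta.$$
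Thus the orbit stays interior and $e$ never vanishes on it. Moreover
$$\frac{|\Delta\beta|}{\beta}\le\frac{C|\Delta p|}{|e|}\le\frac{Cs}{|e|^2}\le C\delta .\tag{6}$$
Let
$$\Omega=\{p\in X:\ e\ne0,\ p_i\ge\beta/(7m)\text{ for all }i\}.$$

**Proposition 2** *In every game, $\Omega$ is forward invariant, and the orbit enters it after finitely many rounds.*

*Proof.* Suppose that $i\in S^k$ and $p_i\le\beta/(6m)$. Then $b_i\ge B(1-p_i/\beta)\ge B-2$.

A most frequent strategy $j\in S^k$ has $p_j\ge1/m$. For small $\delta$ it follows that $w_j\ge\frac12$ and $b_j\le B/3$. So $j$ carries at least the share $1/(2m)$ of the total weight in $S^k$, and
$$\lambda^k\le1+B-\frac{2B}3\cdot\frac1{2m}=B-3 .$$
Hence $y_i\ge w_i$. Since $(Wp)_i\le w_ip_i$ and $p_i+\beta^3\le\beta/4$, we get
$$h_i\ge w_i\big(\tfrac34-Cp_i\big)\ge\tfrac12w_i\ge2p_i/\beta.$$
Also $q|e_i|\le Cp_i/|e|^2\le p_i/\beta$. Thus $v_i\ge p_i/\beta$, and by (6),
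$$\Delta\log p_i\ge\frac s{2\beta}\ge\frac{Cs}{|e|^2}\ge\Delta\log\beta .\tag{7}$$
So $p_i/\beta$ does not fall when it is at most $1/(6m)$. When it is larger, it changes by a factor $1+O(\delta)$ and remains above $1/(7m)$. The inequality $p_i\ge\beta/(7m)$ therefore persists once it holds.

Suppose that it never holds for some $i$. Then $p_i$ increases forever, and $\beta\ge7m\,p_i^0$ in every round. Thus $|e|$ is bounded away from zero, and by compactness so is $s/\beta$. By (7), $p_i$ grows geometrically, which is impossible. $\square$

### 5.3 A Lyapunov function

For $p\in\Omega$ let
$$g=\Pi(\pi+b),\qquad R=|g|,\qquad V=V(p,g),\qquad G=G(p,g).$$
The inequalities (3) apply, since $\varepsilon|p||g|\le\frac14$. Put
$$H_i=\frac{B\beta}{(p_i+\beta)^2},\qquad D=\sum_iH_iG_i^2,\qquad E=\delta D+\beta .$$
The quantity $D$ measures the damping due to the bonuses, and $E$ will bound the error terms.

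On $\Omega$ we have $1-w_i\le7m\beta^2$. Hence $\|W-\Pi\|\le C\beta^2$, and
$$|y-g|+|h-G|\le C\beta^2.\tag{8}$$
Since $y=Wg$, Lemma 2 gives
$$|e|\le C|y|\le CR,\qquad E\le C\delta\,(D+R^4).\tag{9}$$
By the Cauchy–Schwarz inequality,
$$(b\cdot G)^2\le D\sum_i b_i^2/H_i=mB\beta D.$$
Together with (8) and $|y|\ge|e|/C$, this yields $q\le C(\beta D+\beta^4)/|e|^4$. Writing $\xi=v-G=(h-G)+qe$, we conclude that
$$q\le CE,\qquad|\xi|\le C|e|E.\tag{10}$$

**Proposition 3** *In every game and at every state in $\Omega$,*
$$\Delta V\le v\cdot\Delta\pi-s\Big(\frac D2+\frac\varepsilon8R^4\Big).\tag{11}$$

*Proof.* Regard $b_i$ as a function of $(p_i,\beta)$. Its partial derivatives are $-H_i$ and $Bp_i/(p_i+\beta)^2$. By (6), its first derivatives are at most $C/\beta$ in absolute value along the whole step, and its second derivatives are at most $C/\beta^2$. Also $|\Delta p|+|\Delta\beta|\le Cs/|e|$, so that $|\Delta g|\le Cs/(|e|\beta)$.

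Expand $V$ by (2), and then expand $b$. Both second order remainders are at most
$$\frac{Cs^2}{|e|^2\beta^2}\le Cs\beta,$$
because $s\le\beta^4$. Since $G\in T$, we obtain
$$\Delta V\le G\cdot\Delta\pi-\sum_iH_iG_i\Delta p_i+M\Delta\beta-\tfrac\varepsilon2R^2\,g\cdot\Delta p+Cs\beta,$$
where $M=\sum_iG_iBp_i/(p_i+\beta)^2$. We estimate the first four terms in turn.

(i) We have $|\Delta\pi|\le Cs/|e|$. By (10),
$$G\cdot\Delta\pi=v\cdot\Delta\pi-\xi\cdot\Delta\pi\le v\cdot\Delta\pi+CsE .$$

(ii) We have $H_i\le B/\beta$ and $H_i|e_i|\le H_ip_i\le B$. By (8) and (10), $H_i|\xi_i|\le C(\beta+q)\le CE$. Hence
$$-\sum_iH_iG_i\Delta p_i=-sD-s\sum_iH_iG_i\xi_i\le-sD+CsE .$$

(iii) We have $|M|\le C/\beta$. The Cauchy–Schwarz inequality also gives $|M|\le\sqrt{mBD/\beta}$. By (3), (6) and (10), $|\Delta\beta|\le Cs\beta\,(R/|e|+E)$. Use the second bound on $M$ for the first summand, and the first bound for the second. This gives
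$$|M\Delta\beta|\le Cs\Big(\frac{R\sqrt{\beta D}}{|e|}+E\Big)\le s\Big(\frac D4+\frac{C\beta R^2}{|e|^2}+CE\Big).$$
Here $\beta R^2/|e|^2=\delta|e|^2R^2\le C\delta R^4$ by (9).

(iv) By (3) and (10),
$$-\tfrac\varepsilon2R^2\,g\cdot\Delta p=-\tfrac\varepsilon2sR^2\,(g\cdot G+g\cdot\xi)\le-\tfrac\varepsilon4sR^4+CsE .$$

Adding these estimates and using (9), we find
$$\Delta V\le v\cdot\Delta\pi-s\Big(\frac{3D}4+\frac\varepsilon4R^4\Big)+C\delta s\,(D+R^4).$$
For small $\delta$ this implies (11). $\square$

### 5.4 Long run behavior

By Proposition 2 we may assume that the orbit lies in $\Omega$. Sums below run over its rounds. Since the speed $s$ vanishes wherever $e$ does, the sum $\sum s$ may be finite. We must exclude that the orbit then comes to rest outside equilibrium.

**Proposition 4** *Suppose that $V$ converges along the orbit and that $\sum s(D+R^4)<\infty$. Then every limit point of the orbit is a Nash equilibrium.*

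*Proof.* For every $x\in X$ we have $x-p\in T$ and $(p-x)\cdot b\le p\cdot b\le mB\beta$. Hence
$$(x-p)\cdot\pi\le(x-p)\cdot g+mB\beta\le CR.\tag{12}$$

Suppose first that $\sum s=\infty$. Then $\liminf R=0$. Since $V$ converges, (3) gives $R\to0$, and (12) proves the claim.

Now suppose that $\sum s<\infty$. By (9) we have $\sum sE<\infty$, and by (10) we have $\sum s|v|<\infty$. So the orbit converges to some state $p^*$. At this state $e=0$, for otherwise $s$ would be bounded away from zero.

Assume that $p^*$ is not a Nash equilibrium. Then there are $k$ and $i\in S^k$ with $F_i(p^*)>u^k(p^*)$. Let $J$ be the support of $p^*$ in $S^k$. All strategies in $J$ earn $u^k(p^*)$, so $i\notin J$. Define $z\in T$ by $z_i=1$, $z_j=-1/|J|$ for $j\in J$, and zero elsewhere. Since the orbit is interior,
$$z\cdot p^t>-1/|J|=z\cdot p^*\qquad\text{for all }t.\tag{13}$$
On the other hand,
$$z\cdot G=(1-\varepsilon\,p\cdot g)(z\cdot\pi+z\cdot b)-\tfrac\varepsilon2R^2\,z\cdot p .$$
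Along the orbit, $z\cdot\pi$ has a positive limit, $z\cdot b\ge-\max_{j\in J}b_j\to0$, and $z\cdot p$ is eventually negative. Thus $z\cdot G\ge c$ in all late rounds, for some $c>0$.

The numbers $|e^t|$ are positive and tend to zero. So there are arbitrarily large $t$ with $|e^\tau|\le|e^t|$ for all $\tau\ge t$. Let $t\to\infty$ through such rounds, and put $\sigma_t=\sum_{\tau\ge t}s$. By (10),
$$\sum_{\tau\ge t}s|\xi|\le C|e^t|\sum_{\tau\ge t}sE=o(|e^t|).$$
Since $e$ is Lipschitz and vanishes at $p^*$,
$$|e^t|\le C|p^t-p^*|\le C\sigma_t+o(|e^t|).$$
Hence $|e^t|=O(\sigma_t)$. It follows that
$$z\cdot(p^*-p^t)=\sum_{\tau\ge t}s\,z\cdot(G+\xi)\ge c\,\sigma_t-o(\sigma_t)>0$$
for large $t$, contradicting (13). $\square$

We can now collect our results.

**Theorem 1** *Let the strategy sets, with $m$ strategies in total, and the Lipschitz bound $L$ be given. There is an imitation rule that samples at most $n_0m$ members of each population, where $n_0$ is an absolute constant, and has the following properties. They hold for every $\gamma\in(0,1]$ and all distributions of realized payoffs in $[0,1]$.*

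1. *The rule is strictly improving.*
2. *In every $L$-Lipschitz stable game, every orbit starting in the interior converges to a Nash equilibrium.*
3. *If such a game has a unique equilibrium and this equilibrium is completely mixed, then it is also Lyapunov stable.*
4. *In every $L$-Lipschitz potential game, all limit points of orbits starting in the interior are Nash equilibria.*

*Proof.* Statement 1 is part of Proposition 1.

*Statement 2.* By (1), $v\cdot\Delta\pi=\Delta p\cdot\Delta\pi/s\le0$. So (11) shows that $V$ decreases and that $\sum s(D+R^4)<\infty$. By Proposition 4, all limit points are Nash equilibria. It remains to show that there is only one limit point.

By (1), every Nash equilibrium $x$ satisfies
$$(p-x)\cdot F(p)\le0\qquad\text{for all }p\in X.$$
This property extends to every $x$ in the closed convex hull $N$ of the limit points. For $x\in N$ we thus have $(p-x)\cdot g\le p\cdot b\le mB\beta$, and so
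$$(p-x)\cdot G\le C\beta-\tfrac\varepsilon2R^2\,p\cdot(p-x).$$
Put $\alpha=\varepsilon sR^2$, which lies in $(0,1]$ for small $\delta$. Using (10) and $s^2|v|^2\le Cs\beta$, we obtain
$$\Delta|p-x|^2\le-\alpha\,p\cdot(p-x)+CsE,\qquad\text{where }\sum sE<\infty .\tag{14}$$

If $\sum\alpha<\infty$, then (14) shows that $|p^t-x|$ converges for every $x\in N$. Taking for $x$ a limit point proves convergence.

If $\sum\alpha=\infty$, let $x$ be the point of least norm in $N$. Then $\liminf x\cdot(p^t-x)\ge0$. Also $p\cdot(p-x)=|p-x|^2+x\cdot(p-x)$. Fix $\theta>0$ and put $A_t=\max\{|p^t-x|^2-\theta,0\}$. By (14), for all large $t$,
$$A_{t+1}\le(1-\alpha_t)A_t+Cs_tE_t .$$
Since $\sum\alpha=\infty$ and $\sum sE<\infty$, it follows that $A_t\to0$. As $\theta$ is arbitrary, $p^t\to x$.

*Statement 3.* Let $x$ be the equilibrium. Every state $p\ne x$ close to $x$ has $e\neq0$ and lies in $\Omega$. Moreover $R\to0$ as $p\to x$. Since $V$ decreases along orbits in $\Omega$, (3) gives $R_t^2\le\frac53R_0^2$ for all $t$. By (12), the quantity $\max_{x'\in X}(x'-p^t)\cdot F(p^t)$ therefore stays uniformly small. This continuous function of $p^t$ vanishes only at $x$, so the orbit stays close to $x$.

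*Statement 4.* By Lemma 2 and (5),
$$\Delta\varphi\ge s\,\pi\cdot v-\tfrac L2s^2|v|^2\ge s\big(\tfrac14|y|^2-C\beta\big)\ge\tfrac18s|y|^2 .$$
On $\Omega$ we have $R\le|y|+C\beta^2\le C|y|$. Hence $\sum sR^2<\infty$.

Next, $|\xi|\le|v|+|G|\le C/|e|$, so (10) gives $|\xi|^2\le CE$. Therefore
$$v\cdot\Delta\pi\le Ls|v|^2\le Cs(R^2+E)\le CsR^2+\tfrac14sD .$$
By (11), $\Delta V\le CsR^2-\frac14sD$. Since $V\ge0$, it follows that $V$ converges and $\sum sD<\infty$. Since $R$ is bounded, $\sum sR^4<\infty$ as well, and Proposition 4 applies. $\square$

**Corollary 1** *For given $m_1,m_2\ge2$, one imitation rule leads from every interior state to optimal strategies in every $m_1\times m_2$ constant-sum game with payoffs in $[0,1]$. This holds in each of the following settings.*

1. *There is one population for each role, and individuals sample $O(m_1+m_2)$ members of both.*
2. *There is a single population, roles are assigned by a fair coin as in Selten (1980), and a strategy names an action for each role. Individuals sample $O(m_1m_2)$ members of their own population.*

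*Proof.* In both settings $F$ is affine and satisfies (1) with equality, so Theorem 1 applies with $L=m$. In the second setting, the two marginals of a Nash equilibrium are best responses to each other, and hence optimal. $\square$

## 6 Conclusion

Discrete time, noisy payoffs, bounded samples and the absence of memory do not prevent imitators from learning a mixed equilibrium in stable games. This is consistent with the instability theorem of Hofbauer and Schlag (2000). An aggregate monotone dynamics responds linearly to small payoff differences, while our rule responds only at a higher order.

Some such degeneracy is unavoidable. Consider any strictly improving rule in one population, with payoffs that take only the values 0 and 1. Such a rule does not move the state when all expected payoffs equal $\frac12$. Take two zero-sum games $F(p)=\frac12\mathbf 1\pm Ap$, with $A$ antisymmetric and $Ax=0$ at an interior state $x$. The linearizations at $x$ have the form $I\pm Z$. If $x$ is Lyapunov stable in both games, then every eigenvalue $\mu$ of $Z$ satisfies $|1\pm\mu|\le1$, so $\mu=0$. Convergence in all zero-sum games must therefore come from nonlinear terms.

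We have made no attempt to optimize the speed or the constant $n_0$, and we have not studied finite populations. Two further questions remain open. The first is whether the sample size must grow with the number of strategies. The second is whether two separate populations can learn all zero-sum games when each observes only its own members. Our construction needs observations of both, because the populations must agree on $\beta$, on the strength of the pull, and on the speed $s$.

## References

Abdelraouf H, Gupta V, Shamma JS (2026) Convergence of payoff-based higher-order replicator dynamics in contractive games. arXiv:2603.18219

Bailey JP, Piliouras G (2018) Multiplicative weights update in zero-sum games. Proceedings of the ACM Conference on Economics and Computation, pp 321–338

Cominetti R, Peypouquet J, Sorin S (2008) Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. Journal of Differential Equations 245: 3753–3763

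Crawford VP (1985) Learning behavior and mixed-strategy Nash equilibria. Journal of Economic Behavior and Organization 6: 69–78

Daskalakis C, Panageas I (2019) Last-iterate convergence: zero-sum games and constrained min-max optimization. Proceedings of Innovations in Theoretical Computer Science

Eshel I, Akin E (1983) Coevolutionary instability of mixed Nash solutions. Journal of Mathematical Biology 18: 123–133

Fox MJ, Shamma JS (2013) Population games, stable games, and passivity. Games 4: 561–583

Germano F, Lugosi G (2007) Global Nash convergence of Foster and Young's regret testing. Games and Economic Behavior 60: 135–154

Hofbauer J, Sandholm WH (2009) Stable games and their dynamics. Journal of Economic Theory 144: 1665–1693

Hofbauer J, Schlag KH (2000) Sophisticated imitation in cyclic games. Journal of Evolutionary Economics 10: 523–543

Keane MS, O'Brien GL (1994) A Bernoulli factory. ACM Transactions on Modeling and Computer Simulation 4: 213–219

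Lahkar R, Sandholm WH (2008) The projection dynamic and the geometry of population games. Games and Economic Behavior 64: 565–590

Mertikopoulos P, Papadimitriou C, Piliouras G (2018) Cycles in adversarial regularized learning. Proceedings of the ACM–SIAM Symposium on Discrete Algorithms, pp 2703–2717

Nagurney A, Zhang D (1997) Projected dynamical systems in the formulation, stability analysis, and computation of fixed-demand traffic network equilibria. Transportation Science 31: 147–158

Osawa M (2026) Sampling logit equilibrium and endogenous payoff distortion. arXiv:2603.09539

Oyama D, Sandholm WH, Tercieux O (2015) Sampling best response dynamics and deterministic equilibrium selection. Theoretical Economics 10: 243–281

Park S, Shamma JS, Martins NC (2018) Passivity and evolutionary game dynamics. arXiv:1803.07744

Schlag KH (1998) Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits. Journal of Economic Theory 78: 130–156

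Schlag KH (1999) Which one should I imitate? Journal of Mathematical Economics 31: 493–522

Selten R (1980) A note on evolutionarily stable strategies in asymmetric animal conflicts. Journal of Theoretical Biology 84: 93–101

Zhang T, Stella L (2026) Teaching an old dynamics new tricks: regularization-free last-iterate convergence in zero-sum games via BNN dynamics. arXiv:2602.08938
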